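# Inferring Sparse Predictors of Diffusion on Undirected Networks of Any Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a rumor or a disease spreads, we can often record when each node is infected, but not the network that carried the contagion. Inference methods fit a sparse network to these times, and their guarantees deteriorate as the true degrees grow. We show that no bound on the degrees is needed if the goal is to predict infections from the history of a cascade.

We work in the continuous-time cascade model. The hazard shape is known, non-increasing and mildly regular, and the edge rates are unknown and span at most an exponential range. This includes exponential and shifted power-law incubation times. Fix the shape and an accuracy ε. We prove that every undirected network on n nodes, with any distribution of sources, has a reweighted subgraph of bounded in-degree that reproduces the conditional infection rates with error ε per infection. A polynomial-time greedy algorithm finds an equally accurate network of bounded in-degree, not necessarily a subgraph, from O(log n) infections per node on average. The logarithm is necessary. Both results extend to directed networks at a polynomial cost in a parameter that we call the load, and a polynomial cost is unavoidable. Finally, every undirected network has a subgraph with O(n log³ n) edges and modified incubation laws that preserves, within ε, the arrival-time distribution between every pair of nodes.

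**Keywords:** network inference, information cascades, sparsification, sample complexity

## 1. Introduction

News, products and infections reach people through their contacts. To forecast such a process we need a model of the contact network. Usually all we have is a collection of *cascades*, each listing the times at which one contagion reached the nodes.

Gomez-Rodriguez, Leskovec and Krause [2010] proposed to search for the k-edge network that best explains these times, and gave a greedy algorithm, NetInf, for the task. They justified the edge budget by the sparsity of real networks. In their experiments the objective flattened out after few edges, and few transmissions per edge were enough on networks of very different structure.

Two obstacles stand between these observations and a general theorem. First, the true network may have hubs, dense communities and many weak ties, so it is unclear that any sparse network explains its cascades. Second, dense networks are statistically hard. Deciding whether a single edge is missing from a clique takes Ω(n²/log² n) cascades [Abrahao et al. 2013]. The known logarithmic sample bounds carry a polynomial factor in the degree [Netrapalli and Sanghavi 2012; Abrahao et al. 2013; Daneshmand et al. 2014; Pouget-Abadie and Horel 2015]. So when does a sparse explanation exist, and how much data does it take to find one?

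**Our approach to inference without a degree bound.** We judge a network by how well it predicts the rate at which each node is infected, given the cascade so far. The analysis uses a metric on the nodes: the expected gap between their infection times, truncated at one time unit. The *load* Λ is the total rate-weighted length of the edges in this metric, divided by the mean cascade size. For a fixed hazard shape, all undirected networks have bounded load.

The main step shows that a node is rarely infected while its rate is small compared with the reciprocal of its normalized distance to the infected set. The proof uses a minimum spanning tree of the metric. It follows that a constant number of sampled in-edges estimates the rate at almost every infection.

Under the model assumptions of Section 2.2, and for fixed shape and accuracy, we obtain the following.

- Every network has an accurate reweighted subgraph of in-degree O(1+Λ), which may depend on the source distribution (Theorem 1).
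- Given an upper bound on Λ, the NetFit algorithm finds an accurate network of in-degree poly(Λ) from poly(Λ) log n infections per node (Theorem 2). In particular, with exponential incubation times and no failed transmissions, **O(log n) cascades and O(n) edges suffice for every connected undirected network**.
- Undirected trees can require Ω(log n) cascades. Directed networks of load at most B can require Ω(Bn) edges and Ω(B) cascades (Theorem 3).
- For undirected networks, a near-linear number of edges with modified incubation laws preserves the probabilities of any polynomially many prescribed events about entire cascades (Theorem 4).

These results do not claim that the inferred edges are true edges. Theorem 2 concerns predictions made from the observed history. Theorem 4 concerns cascades simulated from the source alone, and its construction uses the true network. Our exponents of 1/ε are large, and we report no experiments.

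Section 2 gives the model and the problem. Section 3 proves that sparse predictors exist and presents NetFit. Section 4 contains the lower bounds and the result on entire cascades. Sections 5 and 6 discuss related work and open questions.

## 2. Sparse predictor inference problem

### 2.1 Problem statement

A hidden directed network has node set V, with |V| = n ≥ 2, and a rate $w_{uv}$ on each ordered pair of distinct nodes. Its edges are the pairs with positive rate. It is *undirected* if $w_{uv}=w_{vu}$ for all pairs.

We observe m independent cascades. Each starts at time 0 from one source, drawn from an arbitrary unknown distribution. It reveals only the infection times $T_v\in[0,\infty]$, where $T_v=\infty$ means that v is never infected. We seek a sparse network that predicts the infections in a new cascade.

### 2.2 Cascade transmission model

Let $h:(0,\infty)\to[0,1]$ be a known non-increasing function. Put $h(t)=0$ for $t\le0$ and $H(t)=\int_0^t h$. In each cascade, each edge e receives an independent delay $X_e\in(0,\infty]$ with
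$$P(X_e>t)=e^{-w_eH(t)}.$$
The time $T_v$ is the shortest-path distance from the source to v.

Throughout, we assume the following for a known constant $a\in(0,1]$.

- **(A1)** Every nonzero rate lies in $[1,2^n]$.
- **(A2)** $h(1)\ge a$.
- **(A3)** $P(h(X_e)<x\mid X_e<\infty)\le x^a/a$ for every edge e and all $x\in(0,1)$.

**Examples.** Exponential delays with edge-specific rates have $h\equiv1$ and a = 1.

In the NetInf model, every edge transmits with probability β after a random incubation time. For a unit exponential incubation time the shape is
$$h(t)=\big((1-\beta)e^t+\beta\big)^{-1}\ge e^{-t}.$$
For the power-law density $(\alpha-1)(1+t)^{-\alpha}$, with α > 1, it is
$$h(t)=\big((1-\beta)(1+t)^\alpha+\beta(1+t)\big)^{-1}\ge(1+t)^{-\alpha}.$$
The probability in (A3) is at most x in the first case and $x^{1-1/\alpha}$ in the second. After rescaling time so that the common rate is 1, both models satisfy the assumptions, with a depending only on α and β.

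**Infection rates.** For a nonnegative rate matrix z, define
$$\lambda_v^z(t)=\sum_u z_{uv}\,h(t-T_u),\qquad \lambda_v=\lambda_v^w.$$
While v is uninfected, $\lambda_v(t)$ is its conditional infection rate. We use two standard facts about counting processes [Brémaud 1981]. Let φ be bounded and predictable, so that φ(t) is determined by the cascade before time t. Then
$$E\big[\varphi(T_v)\mathbf 1_{0<T_v<\infty}\big]=E\int_0^{T_v}\varphi\lambda_v\,dt, \tag{1}$$
$$E\exp\Big(\varphi(T_v)\mathbf 1_{0<T_v<\infty}-\int_0^{T_v}(e^{\varphi}-1)\lambda_v\,dt\Big)\le1. \tag{2}$$
Identity (1) also holds for the infections along a single edge (u,v), with $w_{uv}h(t-T_u)$ in place of $\lambda_v$.

| Symbol | Description |
|---|---|
| $\pi_v$ | Probability that v is infected |
| $\chi=\sum_v\pi_v$ | Mean cascade size |
| $\lambda_v^z(t)$ | Infection rate of v according to the network z |
| $\rho(u,v)$ | Expected truncated gap between $T_u$ and $T_v$ |
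| $\Lambda$ | Load of the network |

### 2.3 Estimating a network that predicts infections

The *prediction error* of z is
$$\operatorname{err}(z)=\sum_v\operatorname{err}_v(z),\qquad 
\operatorname{err}_v(z)=E\min\Big\{1,\int_0^{T_v}|\lambda_v-\lambda_v^z|\,dt\Big\}.$$
It charges both for missed infections and for false alarms.

To interpret it, generate the infection of a non-source node v as the first point of a unit planar Poisson process under the graph of $\lambda_v$. Forecast it by the first point under $\lambda_v^z$, computed from the true history. The two times agree unless a point falls between the graphs by time $T_v$. Stopping when the area between the graphs reaches 1 shows that this has probability at most $2\operatorname{err}_v(z)$. Under this coupling, the expected number of wrong forecasts is therefore at most $2\operatorname{err}(z)$.

**Problem 1.** Given the infection times of m cascades and ε ∈ (0,1), find a network z of small in-degree with $\operatorname{err}(z)\le\varepsilon\chi$.

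## 3. Sparse approximation and the NetFit algorithm

We first show that Problem 1 has a solution, and then how to find one.

### 3.1 A metric defined by the cascades

With the convention $\infty-\infty=0$, put
$$\rho(u,v)=E\min\{1,|T_u-T_v|\},\qquad \Lambda=\frac1\chi\sum_{u,v}w_{uv}\,\rho(u,v).$$
The function ρ satisfies the triangle inequality. For u ≠ v it also satisfies
$$\rho(u,v)\ge|\pi_u-\pi_v|,\qquad \rho(u,v)\ge\frac{\pi_v}{2n2^n}. \tag{3}$$
The first bound holds because the gap is infinite when exactly one of the nodes is infected. For the second, once the earlier node is infected, the other is infected at rate at most $n2^n$.

**Proposition 1.**

(a) *Every undirected network has* $\Lambda\le2/a$.

(b) *Suppose that $h\equiv1$ and that, across every cut, the total rate in one direction is at most B times the total rate in the other. Then $\Lambda\le1+B$. In particular, $\Lambda\le2$ if each node has equal total incoming and outgoing rate.*

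(c) *If all nonzero rates equal 1, then* $\Lambda\le\frac3{a\chi}\sum_v\pi_v\deg^{\rm in}(v)$.

*Proof.* Taking φ = 1 in (1) and summing over v gives
$$\sum_{u,v}w_{uv}\,E\,H\big((T_v-T_u)_+\big)=\chi-1. \tag{4}$$
Part (a) follows from symmetry and $H(t)\ge a\min\{1,t\}$.

For (b), the sum $\sum w_{uv}(T_v-T_u)_+$ is the time integral of the total rate leaving the infected set. The sum $\sum w_{uv}(T_u-T_v)_+$ is the time integral of the total rate entering it, and so is at most B times the first. Now apply (4).

For (c), an edge (u,v) has finite delay with probability at least $1-e^{-a}\ge a/2$, independently of whether u is infected. Hence $\pi_u\le2\pi_v/a$, and $\rho(u,v)\le\pi_u+\pi_v\le3\pi_v/a$. ∎

**Slow infections.** We will sample edges in proportion to $w_{uv}\rho(u,v)/\pi_v$. A sampled edge then receives a rate proportional to $\pi_v/\rho(u,v)$. This is too coarse if the true infection rate of v is much smaller, so we must show that few infections happen at such moments.

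Fix an integer L ≥ 2 and put $\delta=L^{-3}$. The infection of v is *slow* if some node u satisfies
$$T_u<T_v<\infty,\qquad \rho(u,v)\le\delta\pi_v,\qquad \lambda_v(T_v)\,\rho(u,v)\le\delta\pi_v.$$
We call u a *witness*. It need not be a neighbor of v.

**Lemma 1.** *In every network, the expected number of slow infections is at most $189\chi/L$.*

*Proof.* Fix a power of two π, and let $U=\{u:\pi/4<\pi_u\le2\pi\}$. We count the slow infections of nodes v with $\pi/2<\pi_v\le\pi$. By (3) and δ ≤ 1/8, their witnesses lie in U. Give U the metric $d=\rho/\pi$.

*Sets with a short spanning tree.* Suppose $S\subseteq U$ has a spanning tree of d-length ℓ. Let $W_S$ be the sum of $\min\{1,|T_x-T_y|\}$ over the edges {x,y} of that tree. Then
$$EW_S=\pi\ell,\qquad \min\{1,|T_x-T_y|\}\le W_S\quad\text{for all }x,y\in S. \tag{5}$$
If the cascade reaches S, then either it reaches one fixed node of S or $W_S\ge1$. Thus
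$$P(S\text{ is reached})\le2\pi+\pi\ell. \tag{6}$$

*Components.* Let F be a minimum spanning tree of (U,d). A *scale* is a power of two r ≤ 2δ. The *r-components* are the components of the forest formed by the edges of F of length at most r. Since F is a minimum spanning tree, two nodes at distance at most r lie in the same r-component.

Let $\ell_r$ be the total length of this forest. Summing a geometric series for each edge of F gives
$$\sum_r\ell_r/r\le2|U|,\qquad\text{and hence}\qquad\sum_r\ell_r\le|U|. \tag{7}$$

*Groups.* We divide each r-component C, of length ℓ(C), into *groups*. If ℓ(C) ≤ Lr, then C is a single group. Otherwise, walk around its tree, for a total length of 2ℓ(C). Cut the walk into intervals of length Lr and assign each node to the interval containing its first visit. This produces at most 3ℓ(C)/(Lr) groups, which we call *partial*.

By the triangle inequality, every group has a spanning tree of length at most Lr ≤ 1. By (6), it is reached with probability at most 3π. All components and groups are deterministic.

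*The scale of a slow infection.* Let v be infected slowly, with witness u. Let r(v) be the smallest scale at which v is not the first infected node of its component. This scale exists and satisfies $r(v)<2d(u,v)\le2\delta$. Consequently,
$$\lambda_v(T_v)\le\delta/d(u,v)\le2\delta/r(v).$$
Call r a *growth scale* of v if its r-component is larger than its (r/2)-component. Then r(v) is a growth scale of v. We distinguish three cases.

*Case 1: r(v) is not among the L smallest growth scales of v.* Then v is the first infected node of at least L distinct components. The distinct components over all scales form a laminar family, so there are at most 2|U| of them. By (6) and (7), the expected number reached is at most 5π|U|. Each has at most one first node. This case therefore contributes at most 5π|U|/L.

*Case 2: v is the first infected node of its group at scale r(v).* Since v is not first in its component, the group is partial. By (7), this case contributes at most
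$$3\pi\sum_r\frac{3\ell_r}{Lr}\le\frac{18\pi|U|}{L}.$$

*Case 3: neither of the above.* Fix v and one of its L smallest growth scales r. Let S be its group at that scale and let $\tau=\min_{x\in S}T_x$. We bound the probability that $\tau<T_v<\infty$ and $\lambda_v(T_v)\le2\delta/r$.

If $T_v\ge\tau+1$, then $W_S\ge1$, which has probability at most $\pi Lr\le2\delta L\pi$. For the remaining event, apply (1) to the predictable indicator of $\{\tau<t<\tau+1,\ \lambda_v(t)\le2\delta/r\}$. By (5), its probability is at most
$$\frac{2\delta}{r}\,E\min\{1,T_v-\tau\}\le\frac{2\delta}{r}\,EW_S\le2\delta L\pi.$$
Summing over v and its L scales, this case contributes at most $4\delta L^2\pi|U|=4\pi|U|/L$.

The three cases total at most 27π|U|/L. A node u belongs to U only when $\pi_u/2\le\pi<4\pi_u$, and these powers of two sum to at most $7\pi_u$. Summing over π proves the lemma. ∎

**Sampling a sparse network.** Put $K=L^5$. Ignore nodes with $\pi_v=0$. Keep each edge independently with probability
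$$p_{uv}=\min\{1,\,Kw_{uv}\rho(u,v)/\pi_v\},$$
and give it the rate $w_{uv}/p_{uv}$ if it is kept. Call the resulting random network $w^*$, and let $k_v$ be the in-degree of v in it.

By (A1) and (3), every nonzero rate of $w^*$ lies in $[1,2n2^n]$. By construction,
$$Ew^*=w,\qquad \sum_v\pi_v\,Ek_v\le K\Lambda\chi. \tag{8}$$

**Lemma 2.** *Averaging over $w^*$ and an independent cascade,*
$$\sum_vE\int_0^{T_v}|\lambda_v-\lambda_v^{w^*}|\,dt\le400\chi/L.$$

*Proof.* Fix the cascade, a node v and a time $t\le T_v$. Edges with $p_{uv}=1$ cause no error. Every other edge has $\rho(u,v)<\pi_v/K\le\delta\pi_v$, because $w_{uv}\ge1$. We split these edges into two classes.

The edges with $\lambda_v(t)\rho(u,v)>\delta\pi_v$ contribute a variance of at most
$$\sum_u w_{uv}h(t-T_u)\,\frac{\pi_v}{K\rho(u,v)}\le\frac{\lambda_v(t)^2}{K\delta}=\frac{\lambda_v(t)^2}{L^2},$$
where the sum is over this class. Their mean absolute error is at most $\lambda_v(t)/L$.

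The remaining edges have mean absolute error at most $2\lambda_v(t)$. Their error is zero unless an infection of v at time t would be slow, which is a predictable condition.

Integrating and using (1) and Lemma 1 gives the bound $\chi/L+378\chi/L$. ∎

**Theorem 1.** *Consider any network and source distribution with load at most $\Lambda_0$, where $\Lambda_0\ge1$. For every ε ∈ (0,1) there is a reweighted directed subgraph z of in-degree $O(\Lambda_0/\varepsilon^6)$ with $\operatorname{err}(z)\le\varepsilon\chi$. For an undirected network, the in-degree is $O(1/(a\varepsilon^6))$.*

*Proof.* Take $L=\lceil800/\varepsilon\rceil$ and sample $w^*$. Delete all in-edges of every node with $k_v>2K\Lambda_0/\varepsilon$. By (1), such a node then has error at most $\pi_v$. By (8) and Markov's inequality, these nodes contribute at most εχ/2 in expectation. By Lemma 2, so do the others. Some outcome therefore has error at most εχ. ∎

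### 3.2 The NetFit algorithm

The construction above needs w. We now compete with it using only infection times. There are two difficulties. A sparse network may give rate zero to a few infections, which makes its log-likelihood $-\infty$. The rates may also span exponentially many orders of magnitude, so greedy ascent from a poor starting point could take many steps.

NetFit handles both in two phases. A covering phase picks a few parents that fix the scale of the rate at most infections. A greedy phase then maximizes a likelihood whose terms are clipped at this scale.

**Parameters.** Given ε, a and $\Lambda_0\ge\max\{1,\Lambda\}$, set
$$\xi=(\varepsilon/124)^2,\quad L=\lceil400/\xi\rceil,\quad K=L^5,\quad J=\Big\lceil\frac1a\log_2\frac1{a\xi}\Big\rceil,$$
$$\kappa=\frac{\xi}{K\Lambda_0(J+1)},\quad \eta=\xi\kappa,\quad \gamma=\frac{\xi\eta^2}{100},\quad 
\Delta=\Big\lceil\frac{2\ln(1+10/\eta)}{\gamma\xi}\Big\rceil+\Big\lceil\frac1\kappa\Big\rceil.$$

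The algorithm treats each node v separately, so we drop v from the notation for rates. Let D be the set of cascades c with $0<T_v^c<\infty$, and let N = |D|. For u ≠ v define
$$h_u^c=h(T_v^c-T_u^c)\quad(c\in D),\qquad A_u=\sum_{c=1}^mH\big((T_v^c-T_u^c)_+\big).$$
Write $A(z)=\sum_uz_uA_u$, with $0\cdot\infty=0$. The log-likelihood of the incoming rates z is then $\sum_{c\in D}\ln\sum_uz_uh_u^c-A(z)$.

> **Algorithm 1. NetFit at node v**
>
> 1. If N = 0, return no edges. Otherwise call u a *candidate* if $A_u\le4N$, and put $s_u=\min\{8^n,N/A_u\}$.
> 2. List the pairs (u,y) where u is a candidate and y is a power of two with $2^{-J-1}s_u<y\le s_u$. Start with R empty and scan the list in order of decreasing y. If at least κN unmarked cascades c ∈ D have $s_uh_u^c\ge y$, add u to R and mark those cascades.
> 3. Put $b_c=\sum_{u\in R}s_uh_u^c$ and $D'=\{c\in D:b_c>0\}$. For c ∈ D′ and each candidate u, put $f_u^c=\min\{2,\,s_uh_u^c/b_c\}$. On the simplex $\mathcal P=\{x\ge0:\sum_ux_u\le5\}$, indexed by the candidates, define
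> $$\Phi(x)=\sum_{c\in D'}\ln\big(\eta+\langle x,f^c\rangle\big)-\sum_ux_us_uA_u.$$
> 4. Start at x = 0. While some vertex x′ of $\mathcal P$ has $\langle\nabla\Phi(x),x'-x\rangle>\xi N$, replace x by $x+\gamma(x'-x)$.
> 5. Round each nonzero value $s_u(x_u+\eta\mathbf 1_{u\in R})$ up to the grid $\{\frac{\xi}{4\Delta}(1+\xi)^j:j=0,1,\dots\}$. Return the resulting rates $\hat z$.

**Sparsity of the solution.** Each addition in Step 2 marks at least κN cascades, so |R| ≤ 1/κ.

In Step 4, the second derivative of Φ in the direction x′ − x is at least $-100N/\eta^2$. Each iteration therefore gains at least γξN/2. Since $\Phi(x)-\Phi(0)\le N\ln(1+10/\eta)$, there are at most $2\ln(1+10/\eta)/(\gamma\xi)$ iterations. Each adds at most one parent.

Thus $\hat z$ has at most Δ nonzero entries. Before rounding, each is at most $6\cdot8^n$. Hence $\hat z$ belongs to a finite set $\mathcal Z$ that does not depend on the data and satisfies
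$$\ln|\mathcal Z|=O\big(\Delta\ln(n\Delta/\xi)\big). \tag{9}$$

**Quality on the observed cascades.** For c ∈ D, let $\lambda_c$ and $\hat\lambda_c$ be the true and the fitted rate of v at time $T_v^c$. Almost surely $\lambda_c>0$. We use the conventions 0/0 = 0 and x/0 = ∞ for x > 0. Define
$$Y_v=\sum_{c\in D}\Big(\min\{3,\lambda_c/\hat\lambda_c\}-2\Big)+A(\hat z).$$
The algorithm cannot compute $Y_v$, but its stopping rule keeps $Y_v$ small.

**Lemma 3.** *Let $w^*$ be any vector of incoming rates with k nonzero entries, all in $[1,2n2^n]$. Put $\lambda_c^\circ=\sum_uw_u^*h_u^c\,\mathbf 1\{h_u^c\ge2^{-J}\}$. Then*
$$Y_v\le A(w^*)-N+3\sum_{c\in D}(1-\lambda_c^\circ/\lambda_c)_++3k(J+1)\kappa N+6\xi N.$$

*Proof.* The case N = 0 is trivial. Let x be the final iterate and let $\bar A=\sum_ux_us_uA_u$. By linearity, the stopping inequality holds for every $x'\in\mathcal P$. Taking x′ = 0 gives $\bar A\le(1+\xi)N$.

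Since $s_uA_u\le N$, the term $\eta\mathbf 1_{u\in R}$ in Step 5 adds at most ηN/κ = ξN to A. The value of A before rounding is thus at most 3N. Rounding adds at most $\xi\cdot3N+\Delta\cdot\frac{\xi}{4\Delta}\cdot4N$. Therefore
$$A(\hat z)\le\bar A+5\xi N. \tag{10}$$
In particular $Y_v\le2N+6\xi N$, which proves the lemma when $A(w^*)>4N$.

Now assume $A(w^*)\le4N$. Every u in the support of $w^*$ is a candidate, because $w_u^*\ge1$. The vector $x_u^*=w_u^*/s_u$ satisfies
$$\sum_ux_u^*\le A(w^*)/N+2n^22^n/8^n\le5.$$
The stopping inequality with $x'=x^*$ gives
$$\sum_{c\in D'}\frac{\langle x^*,f^c\rangle}{\eta+\langle x,f^c\rangle}+\bar A\le A(w^*)+N+\xi N. \tag{11}$$

Say that a candidate u is *clipped* in c if $h_u^c\ge2^{-J}$ and $s_uh_u^c>2b_c$. In that case let y be the power of two with $y\le s_uh_u^c<2y$. The pair (u,y) is listed in Step 2, and $b_c<y$. A cascade marked at this pair or at an earlier one has $b_c\ge y$. So c was unmarked when (u,y) was examined, and the test failed.

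There are J + 1 listed pairs for u, so u is clipped in at most (J+1)κN cascades. Hence, in all but k(J+1)κN cascades, no node in the support of $w^*$ is clipped.

In such a cascade, either $b_c=0$ and $\lambda_c^\circ=0$, or
$$\lambda_c^\circ\le b_c\langle x^*,f^c\rangle\quad\text{and}\quad\hat\lambda_c\ge b_c\big(\eta+\langle x,f^c\rangle\big).$$
With (10) and (11), this yields
$$\sum_{c\in D}\min\{3,\lambda_c^\circ/\hat\lambda_c\}+A(\hat z)\le A(w^*)+N+3k(J+1)\kappa N+6\xi N.$$
Finally,
$$\min\{3,\lambda_c/\hat\lambda_c\}\le\min\{3,\lambda_c^\circ/\hat\lambda_c\}+3(1-\lambda_c^\circ/\lambda_c)_+.$$
Summing this over D and subtracting 2N completes the proof. ∎

**Guarantees on new cascades.** We can now prove the main result. Note that mχ/n is the expected number of observed infections per node.

**Theorem 2.** *Assume (A1)–(A3), and let $\Lambda_0\ge\max\{1,\Lambda\}$ and ε ∈ (0,1). For an absolute constant C, put $Q=(2\Lambda_0/(a\varepsilon))^C$. If*
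$$m\chi\ge Q\,n\ln n,$$
*then NetFit returns a network $\hat z$ of in-degree at most Q with*
$$E\operatorname{err}(\hat z)\le\varepsilon\chi.$$
*On data containing $N_{\rm tot}$ infections, it uses $O(Qn(N_{\rm tot}+n\log n))$ arithmetic operations and evaluations of h and H. For every undirected network one may take $\Lambda_0=2/a$.*

*Proof.* We first bound $EY_v$. Apply Lemma 3 at each node to the random network $w^*$ of Section 3.1, drawn independently of the data. By (8) and (1), $E[A(w^*)-N]=0$.

Let $\lambda_v^\circ(t)$ be $\lambda_v^{w^*}(t)$ with the terms having $h(t-T_u)<2^{-J}$ removed. By (1),
$$E\sum_{c\in D}(1-\lambda_c^\circ/\lambda_c)_+\le mE\int_0^{T_v}|\lambda_v-\lambda_v^{w^*}|\,dt+mE\int_0^{T_v}(\lambda_v^{w^*}-\lambda_v^\circ)\,dt.$$
By Lemma 2, the first terms sum over v to at most ξmχ.

Since $Ew^*=w$, the last expectation is the probability that v is infected along an edge e with $h(X_e)<2^{-J}$. Given the source and the other delays, e infects v exactly when $X_e$ is below some threshold. As h is non-increasing, the conditional probability of $h(X_e)<2^{-J}$ is then no larger than its probability given $X_e<\infty$. By (A3) this is at most ξ. The last term is therefore at most $\xi m\pi_v$.

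Using $EN\le m\pi_v$, (8) and the choice of κ, we obtain
$$\sum_vEY_v\le(6+3+6)\,\xi m\chi=15\xi m\chi. \tag{12}$$

We next pass from $Y_v$ to the prediction error. We use twice the following consequence of Jensen's inequality. If $Ee^{G_z}\le1$ for each $z\in\mathcal Z$, then $EG_{\hat z}\le\ln|\mathcal Z|$, however $\hat z\in\mathcal Z$ is chosen.

Fix v. For $z\in\mathcal Z$ let $\varphi_z=\min\{3,\lambda_v/\lambda_v^z\}-2$, a predictable process with $|\varphi_z|\le2$. Put
$$M_z=\sum_{c=1}^m\int_0^{T_v^c}\varphi_z\lambda_v\,dt-\sum_{c\in D}\varphi_z(T_v^c).$$
Apply (2) to $-\xi\varphi_z$ in each cascade, and use $e^x-1\le x+x^2$ for |x| ≤ 1. This gives $E\exp(\xi M_z-4\xi^2A(w))\le1$. Since $EA(w)\le m\pi_v$,
$$EM_{\hat z}\le\xi^{-1}\ln|\mathcal Z|+4\xi m\pi_v. \tag{13}$$

By definition,
$$Y_v+M_{\hat z}=\sum_{c=1}^m\int_0^{T_v^c}\psi(\lambda_v,\lambda_v^{\hat z})\,dt,\qquad 
\psi(x,y)=\begin{cases}(x-y)^2/y,&x\le3y,\\ x+y,&x>3y.\end{cases}$$
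In both cases $\psi(x,y)\ge(x-y)^2/(x+y)$. Put $\theta=\sqrt\xi$. If $|x-y|>\theta x$, then $x+y\le3|x-y|/\theta$. So for all x, y ≥ 0,
$$|x-y|\le\theta x+3\psi(x,y)/\theta. \tag{14}$$

Let $q_z^c=\min\{1,\int_0^{T_v^c}|\lambda_v-\lambda_v^z|\,dt\}$. For fixed z, these variables are independent with mean $\operatorname{err}_v(z)$. Since $e^{-q}\le1-q/2$ on [0,1],
$$E\exp\Big(\tfrac m2\operatorname{err}_v(z)-\sum_cq_z^c\Big)\le1.$$
Together with (14), this gives
$$mE\operatorname{err}_v(\hat z)\le2\ln|\mathcal Z|+2\theta m\pi_v+\frac6\theta\,E[Y_v+M_{\hat z}].$$

By (9), a large enough C ensures $n\ln|\mathcal Z|\le\xi^2m\chi$ and Δ ≤ Q. Summing over v and using (12) and (13),
$$E\operatorname{err}(\hat z)\le\Big(2\xi^2+2\theta+\frac6\theta\cdot20\xi\Big)\chi\le124\sqrt\xi\,\chi=\varepsilon\chi.$$

For the running time at v, all the $A_u$ are computed in one pass over the infections. Step 2 sorts at most n(J+1) pairs and spends O(N) on each. Each of the at most Δ iterations of Step 4 costs O(nN). Summing over v gives the stated bound. ∎

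Up to logarithmic factors, the proof needs $\Lambda_0^2a^{-2}\varepsilon^{-36}\log n$ infections per node. We have not tried to optimize these exponents.

## 4. Evaluation of the guarantees

We now ask whether the logarithm and the load are necessary, and whether sparse networks can also reproduce entire cascades.

### 4.1 Lower bounds

**Theorem 3.** *There is an absolute constant c > 0 such that the following hold for all large n, with $h\equiv1$ and unit rates.*

(a) *For every algorithm that observes at most c log n cascades, there is an undirected tree on which its expected error is at least cχ.*

(b) *For every integer 1 ≤ B ≤ n/2, there is a directed network of load at most B for which every z with fewer than Bn/4 edges has error at least cχ.*

(c) *For every such B and every algorithm that observes at most B/2 cascades, there is a directed network with Λ ≤ B and χ ≥ n/8 on which its expected error is at least cχ.*

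*Each network comes with a suitable source distribution. In (a) and (c), the algorithm may return a network of any density.*

*Proof.* (a) Join a fixed source to $k=\lfloor n/2\rfloor$ middle nodes. Attach each remaining node v, as a leaf, to an independent uniformly random middle node i(v). Then χ = n.

Fix a leaf v, and reveal the attachments of all other leaves. The infection times of the other nodes carry no information about i(v). Given them, one cascade carries at most
$$E\ln\frac{e^{-(T_v-T_{i(v)})}}{\frac12e^{-T_v/2}}=\ln2$$
nats about i(v). Here we compared the conditional law of $T_v$ with an exponential law of mean 2. By Fano's inequality, if $m\le\frac12\log_2k-1$, every estimate of i(v) is wrong with probability at least 1/2.

Given the output z, define for each middle node i
$$e(i)=E\min\Big\{1,\int_0^1|\lambda_v^z(t)-\mathbf 1_{T_i<t}|\,dt\Big\},$$
where the expectation is over a new cascade. This does not involve i(v). For i ≠ j, the triangle inequality gives
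$$e(i)+e(j)\ge2\int_0^1e^{-t}(1-e^{-t})\,dt>1/3.$$
Estimate i(v) by a minimizer of e. Whenever the estimate is wrong, $e(i(v))\ge1/6$.

The delay into v exceeds 1 with probability $e^{-1}$, independently of the other nodes. So $\operatorname{err}_v(z)\ge e^{-1}e(i(v))$. Summing over the leaves gives expected error Ω(n) for the random tree, and hence for some tree.

(b) Take B possible sources, chosen uniformly, and n − B targets. Include every edge from a source to a target. Any set $E_0$ of such edges has $\chi=1+|E_0|/B$, and therefore Λ ≤ B.

Suppose z omits the edge (s,v), and the cascade starts at s. Then $\lambda_v=1$, while $\lambda_v^z(t)$ is a weighted count of the other targets infected before t. Their times are independent unit exponentials.

Let $t_1=\ln(4/3)$ and $t_2=\ln2$. The intervals $(0,t_1)$ and $(t_1,t_2)$ both have probability 1/4, so the increments of $\lambda_v^z$ over them are exchangeable. With probability at least 1/2, the second increment is at least the first. In that case, either $\lambda_v^z\le2/3$ on $(0,t_1)$ or $\lambda_v^z\ge4/3$ on $(t_2,1)$. Independently, $T_v>1$ with probability $e^{-1}$.

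Each omitted edge thus adds Ω(1/B) to the error. A network with fewer than Bn/4 edges omits at least Bn/4 true edges, so its error is Ω(n).

(c) Keep each edge of the network in (b) independently with probability 1/2. At least half of the sources do not occur in the data. For such a source s, the presence of (s,v) is independent of the data and of the other nodes' times in a new cascade from s.

If the edge is absent, the loss at v is at least $\min\{1,\int_0^1\lambda_v^z\}$. If it is present, the conditional expected loss is at least $e^{-1}\min\{1,\int_0^1|1-\lambda_v^z|\}$. The two minima sum to at least 1, so the total expected error is Ω(n).

The error never exceeds n, and χ < n/8 has probability o(1). Some network with χ ≥ n/8 therefore has expected error Ω(n). ∎

Taking B = ⌊n/2⌋ shows how much direction matters. At a small constant accuracy, undirected networks need only O(n) edges and O(log n) infections per node. Directed networks can need Ω(n²) edges and Ω(n) infections per node.

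### 4.2 Preserving entire cascades

Small errors in conditional rates may accumulate when a cascade is simulated from its source alone. For undirected networks this can be avoided with a few more edges, if the retained edges may have their own incubation laws.

A *query* consists of a source and a measurable event about the vector of all infection times.

**Theorem 4.** *Consider an undirected network with non-increasing h, any family of M queries, and ε ∈ (0,1). There is a subgraph with*
$$O\big(\varepsilon^{-2}\,n\log^2n\,\log(2M)\big)$$
*edges, carrying independent delays with modified laws, on which the probability of every query in the family is within ε of its true value.*

*Proof.* If ε < 2/n, the network itself meets the bound. Assume ε ≥ 2/n.

A cascade uses an undirected edge only from its earlier endpoint, so we may give both directions the same delay. Place on each edge e an independent Poisson process of intensity $w_eh(t)$, and view each point as a parallel edge of that length. Shortest paths in this multigraph have the law of the cascade.

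*Most points are irrelevant.* Put $g=2\lceil\log_2n\rceil$. Scan all points in increasing order. Accept a point unless the accepted points already join its endpoints by a path of at most g edges.

The accepted graph has no cycle of length at most g. A graph with at least 2n edges contains a subgraph of minimum degree 3, and hence such a cycle. So fewer than 2n points are accepted.

Let $\sigma_e\le\infty$ be the time at which the endpoints of e become joined by such a path. The points accepted on e are exactly its points in $(0,\sigma_e]$. By optional stopping,
$$\sum_ew_e\,EH(\sigma_e)\le2n.$$

Put $q_e=2EH(\sigma_e)$ and $\nu=\lceil3\log_2n\rceil$. If $\nu q_e\ge H(\infty)$, set $t_e=\infty$. Otherwise set $t_e=gH^{-1}(\nu q_e)$. Since H is concave, $H(t_e)\le g\nu q_e$ in both cases.

Suppose $t_e<\infty$. By Markov's inequality, with probability at least 1/2 the points t with $H(t)\le q_e$ contain a path of at most g edges between the endpoints of e. In the coordinate H(t), all the Poisson processes are homogeneous. So ν consecutive intervals of length $q_e$ give ν independent attempts, and the distance between the endpoints exceeds $t_e$ with probability at most $n^{-3}$.

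Delete, on each edge e, the points beyond $t_e$, and call the result ω. A point longer than the distance between its endpoints lies on no shortest path. Hence the deletion changes no distance, except with probability at most 1/n ≤ ε/2. The expected number of points in ω is $\sum_ew_eH(t_e)\le4g\nu n$.

*Building one network.* Take $k=\lceil2\varepsilon^{-2}\ln(8M)\rceil$ independent copies $\omega_1,\dots,\omega_k$. Let $n_e$ be their total number of points on e. Define G′ to have $n_e$ parallel copies of e. Each copy transmits independently with probability 1/k, with incubation density $h/H(t_e)$ on $(0,t_e)$. Parallel copies can be merged by taking the minimum delay.

Conditionally on the counts $(n_e)$, each $\omega_i$ has exactly the law of a realization of G′. For a query $\mathcal E$, therefore,
$$P_{G'}(\mathcal E)=E\Big[\frac1k\sum_{i=1}^k\mathbf 1_{\mathcal E}(\omega_i)\ \Big|\ (n_e)\Big].$$
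By Jensen's inequality, the moment generating function of the left side is at most that of the average inside. Hoeffding's lemma then gives
$$P\big(|P_{G'}(\mathcal E)-P(\omega\in\mathcal E)|>\varepsilon/2\big)\le2e^{-k\varepsilon^2/2}\le\frac1{4M}.$$

Thus all queries are preserved with probability at least 3/4. With probability at least 1/2, we also have $\sum_en_e\le8kg\nu n$. Some outcome satisfies both conditions. ∎

For example, take O(1/ε) quantile events for each source and target, together with the event that the target is ever infected. Then $O(\varepsilon^{-2}n\log^3n)$ edges preserve every pairwise arrival-time distribution function uniformly within ε.

## 5. Further related work

Gomez-Rodriguez et al. [2010] posed network inference with an edge budget, and Gomez-Rodriguez and Schölkopf [2012] extended their greedy method to all propagation trees. Both guarantees compare the output with the best k-edge network on the observed data. They leave open how well that network approximates the true process. Additive infection rates and the resulting convex likelihood come from Gomez-Rodriguez, Balduzzi and Schölkopf [2011].

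Sample bounds for recovering edges grow with the degree d. Netrapalli and Sanghavi [2012] use O(d² log n) cascades under correlation decay. Daneshmand et al. [2014] use O(d³ log n) under incoherence. Abrahao et al. [2013] use poly(d) log n for cascades that reach the whole network. Pouget-Abadie and Horel [2015] treat sparse and approximately sparse parameters under a restricted eigenvalue condition. These works recover edges or parameters, which is a stronger goal than ours. Theorem 2 needs none of their conditions on the network. Narasimhan et al. [2015] learn influence functions without degree restrictions, with sample bounds polynomial in the network size. Mossel and Sridhar [2024] identify very large hubs from a constant number of cascades.

Mathioudakis et al. [2011] sparsify influence networks by greedy likelihood maximization. Mercier et al. [2022] show empirically that sampling by effective resistance approximately preserves epidemics, and Fitz-Gibbon et al. [2026] design sparsifiers for linear diffusion. We know of no earlier worst-case guarantee like Theorems 1 and 4. Our sampling and reweighting follow Benczúr and Karger [1996] and Spielman and Srivastava [2011], with ρ in the role of resistance. The balance condition of Proposition 1(b) also governs directed cut sparsification [Cen et al. 2021].

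Several other tools are borrowed. Step 4 of NetFit is the method of Frank and Wolfe [1956]. Step 2 solves an easy special case of stable committee selection [Jiang et al. 2020]. Bounded transforms of likelihood ratios are a standard device in robust estimation [Baraud et al. 2017]. The proof of Theorem 4 uses the greedy spanner of Althöfer et al. [1993], with a counting argument in the spirit of Karger et al. [1995] and Kapralov and Panigrahy [2012].

## 6. Conclusions

We asked whether fitting a sparse network to cascades is justified when the true network is not sparse. For undirected networks in our model, it is. At any fixed accuracy, a bounded number of parents per node predicts infections from the history of a cascade. Logarithmically many infections per node suffice to find those parents, and are necessary in the worst case. For directed networks, the load takes the place of the degree.

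Three questions remain. The sample bound is roughly quadratic in the load, while the lower bound is linear. The dependence on ε is probably far from optimal. Finally, NetFit assumes that the hazard shape is known and that every infection is recorded, and it would be useful to remove both assumptions.

## References

Abrahao, B., Chierichetti, F., Kleinberg, R., and Panconesi, A. 2013. Trace complexity of network inference. In *KDD*. arXiv:1308.2954.

Althöfer, I., Das, G., Dobkin, D., Joseph, D., and Soares, J. 1993. On sparse spanners of weighted graphs. *Discrete & Computational Geometry* 9.

Baraud, Y., Birgé, L., and Sart, M. 2017. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae* 207.

Benczúr, A. and Karger, D. 1996. Approximating s-t minimum cuts in Õ(n²) time. In *STOC*.

Brémaud, P. 1981. *Point Processes and Queues: Martingale Dynamics*. Springer.

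Cen, R., Cheng, Y., Panigrahi, D., and Sun, K. 2021. Sparsification of directed graphs via cut balance. In *ICALP*.

Daneshmand, H., Gomez-Rodriguez, M., Song, L., and Schölkopf, B. 2014. Estimating diffusion network structures: Recovery conditions, sample complexity & soft-thresholding algorithm. In *ICML*. arXiv:1405.2936.

Fitz-Gibbon, E., Jerdee, M., Zhang, Y., Braun, R., and Moore, C. 2026. Dynamics-preserving graph sparsification. arXiv:2611.23176.

Frank, M. and Wolfe, P. 1956. An algorithm for quadratic programming. *Naval Research Logistics Quarterly* 3.

Gomez-Rodriguez, M., Balduzzi, D., and Schölkopf, B. 2011. Uncovering the temporal dynamics of diffusion networks. In *ICML*. arXiv:1105.0697.

Gomez-Rodriguez, M., Leskovec, J., and Krause, A. 2010. Inferring networks of diffusion and influence. In *KDD*. arXiv:1006.0234.

Gomez-Rodriguez, M. and Schölkopf, B. 2012. Submodular inference of diffusion networks from multiple trees. In *ICML*. arXiv:1205.1671.

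Jiang, Z., Munagala, K., and Wang, K. 2020. Approximately stable committee selection. In *STOC*.

Kapralov, M. and Panigrahy, R. 2012. Spectral sparsification via random spanners. In *ITCS*.

Karger, D., Klein, P., and Tarjan, R. 1995. A randomized linear-time algorithm to find minimum spanning trees. *Journal of the ACM* 42.

Mathioudakis, M., Bonchi, F., Castillo, C., Gionis, A., and Ukkonen, A. 2011. Sparsification of influence networks. In *KDD*.

Mercier, A., Scarpino, S., and Moore, C. 2022. Effective resistance against pandemics: Mobility network sparsification for high-fidelity epidemic simulations. *PLOS Computational Biology* 18. arXiv:2111.02449.

Mossel, E. and Sridhar, A. 2024. Finding super-spreaders in network cascades. arXiv:2403.03205.

Narasimhan, H., Parkes, D., and Singer, Y. 2015. Learnability of influence in networks. In *NIPS*.

Netrapalli, P. and Sanghavi, S. 2012. Learning the graph of epidemic cascades. In *SIGMETRICS*. arXiv:1202.1779.

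Pouget-Abadie, J. and Horel, T. 2015. Inferring graphs from cascades: A sparse recovery framework. In *ICML*. arXiv:1505.05663.

Spielman, D. and Srivastava, N. 2011. Graph sparsification by effective resistances. *SIAM Journal on Computing* 40.
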